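\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tM}{{\widetilde M}}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Cross approximation and Gaussian elimination with nearly polynomial growth by deterministic pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ steps, Gaussian elimination has produced a cross approximation of rank $k$, whose error is the current Schur complement. Derandomized volume sampling makes this error nearly optimal for one prescribed $k$, but it does not control the steps that lead there. In this work, we give a deterministic polynomial-time algorithm that controls all steps. For any fixed $\varepsilon>0$, it selects a single sequence of pivots such that, for every $k$, the Frobenius norm error after $k$ steps is within a factor $k^{O(\log\log k)}$ of the best approximation error of rank $\lfloor(1-\varepsilon)k\rfloor$. The factor does not depend on the matrix or its size. In particular, we obtain a pivoting strategy for $n\times n$ matrices with growth factor $n^{O(\log\log n)}$. As far as we know, this is the first bound of the form $n^{o(\log n)}$ for a deterministic polynomial-time strategy; the bound $n^{O(\log n)}$ goes back to Wilkinson's analysis of complete pivoting in 1961. The algorithm plans blocks of pivots recursively and allows the recursive calls to depart from a plan at a price. A pessimistic estimator, handed down through the recursion, keeps these departures rare.
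\end{abstract}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix. A \emph{pivot sequence} for $A$ is a list of index pairs $(i_1,j_1),(i_2,j_2),\ldots$ such that $A(I_k,J_k)$ is invertible for every $k$, where $I_k=\{i_1,\ldots,i_k\}$ and $J_k=\{j_1,\ldots,j_k\}$. It defines a nested family of cross approximations with remainders
\[
 A^{(k)}=A-A(:,J_k)A(I_k,J_k)^{-1}A(I_k,:).
\]
Up to zero rows and columns, these are the Schur complements formed by Gaussian elimination. The purpose of pivoting is to keep them small. In low-rank approximation, one compares $\|A^{(k)}\|_F$ with the best approximation errors
\[
 \tau_r(A):=\big(\sigma_{r+1}(A)^2+\sigma_{r+2}(A)^2+\cdots\big)^{1/2},
\]
where $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values. In the solution of linear systems, the effect of roundoff is governed by the \emph{growth factor} $\max_k\|A^{(k)}\|_{\max}/\|A\|_{\max}$; see~\cite[Chapter 9]{Higham}.

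For a single value of $k$ the problem is well understood. Extending volume sampling~\cite{DRVW}, Zamarashkin and Osinsky~\cite{ZO} showed that $\|A^{(k)}\|_F\le(k+1)\tau_k(A)$ is attainable. Cortinovis and Kressner~\cite{CK} derandomized this result in the manner of~\cite{DR} and obtained a deterministic polynomial-time algorithm. Faster methods with the same bound are given in~\cite{ARP,Osinsky}, and rank-revealing LU factorizations~\cite{Pan} provide bounds in the spectral norm. All these guarantees concern one target rank and say nothing about the other steps. For example, if the algorithm of~\cite{CK} is run with target rank $n$ on an invertible $n\times n$ matrix, then all its conditional expectations vanish and it may accept any nonzero pivot. Enlarging a given column selection by conditional sampling has recently been studied in~\cite{GX}.

Controlling all steps at once is harder. For greedy cross approximation, the known quasi-optimality factors are exponential in $k$~\cite{CKM,HPS}. Partial pivoting can have growth factor $2^{n-1}$. For complete pivoting, Wilkinson~\cite{Wilkinson} proved a bound of order $n^{\frac14\log n+\frac12}$. Bisain, Edelman, and Urschel~\cite{BEU} lowered the constant $\frac14$ to about $0.208$, and Foster~\cite{Foster} proved a bound of the same type for rook pivoting. Shah and Urschel~\cite{SU} have now shown that the worst-case growth under both rules is indeed quasi-polynomial. They also showed that a row order with polynomial growth always exists and that finding the best row order is NP-hard. We are not aware of any deterministic polynomial-time pivoting strategy with a proven growth factor $n^{o(\log n)}$.

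This paper provides such a strategy. For any fixed $0<\varepsilon<1$, our algorithm computes one pivot sequence such that
\begin{equation}\label{eq:main}
 \|A^{(k)}\|_F\le C_\varepsilon\,G(k)\,\tau_{\lfloor(1-\varepsilon)k\rfloor}(A)\quad\text{for all }k\ge1,
 \qquad G(k):=(k+2)^{c\log\log(k+2)}.
\end{equation}
Here $c$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$. In particular, the growth factor is $n^{O(\log\log n)}$. This falls short of a polynomial bound by the factor $\log\log n$ in the exponent.

To explain the approach, consider first the obvious recursion. One selects a block of pivots by the method of~\cite{CK}, then half of the pivots inside this block, and so on. The rows and columns outside a block are no longer watched, so every level may lose a polynomial factor and the resulting bound is again $n^{O(\log n)}$. We therefore treat a block only as a \emph{plan}. The other rows and columns remain in the matrix with a weight $\theta$ of order $1/\log n$, and the recursive calls pivot on them if they grow. A level then loses only a power of $1/\theta$. The difficulty is that unplanned pivots disturb the plans of all higher levels, which provokes further unplanned pivots. We show that this feedback can be contained by requiring every call to imitate a random sample, in the sense of a pessimistic estimator~\cite{Raghavan} that can be evaluated by determinants.

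Section~\ref{sec:volume} collects the properties of volume sampling that we need. Section~\ref{sec:recursion} derives and analyzes the recursion, which is the main contribution. In Section~\ref{sec:applications}, we deduce the bound for the growth factor and then~\eqref{eq:main}. As in~\cite{CK}, we count operations in exact real arithmetic and regard the singular value decomposition (SVD) as computable in polynomial time.

\section{Volume sampling of submatrices}\label{sec:volume}

The rows and columns of a matrix $M$ carry distinct \emph{labels}, which form a set $E=E_r\cup E_c$. A subset $S\subset E$ has a row part $S_r$ and a column part $S_c$, and $M(S)$ is the corresponding submatrix. Note that $k$ pivots use $2k$ labels. We set
\[
 \mu_M(S):=\det M(S)^2\ \text{ if }|S_r|=|S_c|,\qquad \mu_M(S):=0\ \text{ otherwise},
\]
with $\mu_M(\emptyset)=1$, and call $S$ \emph{admissible} if $\mu_M(S)>0$. By the Cauchy--Binet formula,
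\[
 Z(M):=\sum_{S\subset E}\mu_M(S)=\prod_i\big(1+\sigma_i(M)^2\big).
\]
We write $\PP_M$ and $\EE_M$ for a random set $X$ with distribution $p_M:=\mu_M/Z(M)$. Conditioned on its size, $X$ has the distribution used in~\cite{CK,ZO}. From $\EE_M[x^{|X|}]=Z(xM)/Z(M)$ we obtain, for all $x>0$,
\begin{equation}\label{eq:size}
\begin{gathered}
 d(M):=\EE_M|X|=\sum_i\frac{2\sigma_i(M)^2}{1+\sigma_i(M)^2}\le2\log Z(M),\\
 \EE_M\big[x^{|X|}\big]\le e^{(x^2-1)d(M)/2}.
\end{gathered}
\end{equation}
Thus $d(M)/2$ is a smoothed count of the singular values larger than one. We will sometimes need a scalar $z$ for which $d(zM)$ lies in a given attainable interval of length one. Since each term of $d(zM)$ is $1$-Lipschitz in $\log z$ and nearly constant away from $z=1/\sigma_i(M)$, it suffices to search geometric grids of polynomial size around these points.

For admissible $Q$, let $M/Q$ be the Schur complement of $M(Q)$ in $M$. It has labels $E\setminus Q$ and satisfies $\mu_{M/Q}(S)=\mu_M(Q\cup S)/\mu_M(Q)$. Hence elimination corresponds to conditioning:
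\begin{equation}\label{eq:cond}
 \PP_M(Q\subset X)=p_M(Q)Z(M/Q),\qquad p_M(Q\cup S)=\PP_M(Q\subset X)\,p_{M/Q}(S).
\end{equation}
Given positive weights $(w_a)_{a\in E}$, we obtain $M_w$ by multiplying the row or column $a$ with $\sqrt{w_a}$. Then $\mu_{M_w}(S)=w^S\mu_M(S)$ with $w^S:=\prod_{a\in S}w_a$, and $M_w/Q=(M/Q)_w$. Moreover,
\begin{equation}\label{eq:weights}
 (\min w)\,\tau_r(M)\le\tau_r(M_w)\le(\max w)\,\tau_r(M).
\end{equation}

The three lemmas of this section are standard in substance. We prove them in the form in which they will be used.

\subsection{Exchanging pivots}

Let $P$ be admissible, with $M(P)=M_{11}$ in a $2\times2$ block partitioning of $M$. The \emph{principal pivot transform}~\cite{Tsatsomeros} of $M$ at $P$ is
\[
 T=\begin{bmatrix}M_{11}^{-1}&-M_{11}^{-1}M_{12}\\ M_{21}M_{11}^{-1}&M/P\end{bmatrix}.
\]
Its rows are labelled by $P_c\cup(E_r\setminus P_r)$ and its columns by $P_r\cup(E_c\setminus P_c)$. The symmetric difference of sets is denoted by $\sd$.

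\begin{lemma}\label{lem:exchange}
\begin{enumerate}
\item[(i)] We have $\mu_T(S\sd P)=\mu_M(S)/\mu_M(P)$ for all $S$. In particular, $p_M(P)\ge e^{-D}$ implies
\[
 \|T\|_F^2\le e^D,\qquad \EE_M|X\sd P|\le2D,\qquad \EE_M\big[2^{|X\sd P|}\big]\le e^{3D}.
\]
\item[(ii)] If $Q,Q'$ are admissible and $q=|Q\sd Q'|$, then $\sigma_{i+q}(M/Q')\le\sigma_i(M/Q)$ for all $i$. In particular, $d(M/Q')\le d(M/Q)+2q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Set $Y(S):=S_r\cup(E_c\setminus S_c)$. The graph $\{(v,Mv)\}\subset\R^E$ has the basis $\left[\begin{smallmatrix}I\\M\end{smallmatrix}\right]$, whose squared maximal minor on the coordinates $Y(S)$ is $\mu_M(S)$. It has a second basis, which equals the identity on $Y(P)$ and $T$ on the other coordinates. A change of basis multiplies all maximal minors by the same number, and $Y(S)\sd Y(P)=S\sd P$. This proves the formula. It follows that $Z(T)=1/p_M(P)$ and that $X\sd P$ has distribution $p_T$. Now use $\|T\|_F^2\le Z(T)$ and~\eqref{eq:size}.

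(ii) Let $V_Q$ be the space of all $v$ for which $Mv$ vanishes on $Q_r$. It is parametrized by the restriction $v'$ of $v$ to $E_c\setminus Q_c$, and $\|Mv\|_2=\|(M/Q)v'\|_2$. Choose a subspace of $V_Q$ of codimension at most $i-1$ on which $\|Mv\|_2\le\sigma_i(M/Q)\|v'\|_2$. Its vectors that belong to $V_{Q'}$ and vanish on $Q_c\sd Q'_c$ form a subspace of codimension at most $i-1+q$ in $V_{Q'}$. For these vectors, the restrictions to $E_c\setminus Q_c$ and $E_c\setminus Q_c'$ have the same norm. The claim follows from the Courant--Fischer theorem.
\end{proof}

The next lemma rests on the negative correlations of determinantal measures; see~\cite{Lyons}.

\begin{lemma}\label{lem:monotone}
Let $0<z\le1$, let $P\subset E$, and let $U$ be a subset of an admissible set $Q$. Then
\[
 \PP_{zM}(X\subset P)\ge\PP_M(X\subset P),\qquad
 \PP_{zM}(Q\subset X\mid U\subset X)\le\PP_M(Q\subset X\mid U\subset X).
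\]
\end{lemma}

\begin{proof}
Condition on any event of positive probability that prescribes, for certain labels, whether they belong to $X$. By the chain rule, it suffices to show that the conditional probability of $a\in X$ under $\PP_{zM}$ is nondecreasing in $z$.

The distribution of $Y(X)$ is proportional to the squared maximal minors of a matrix. Conditioning preserves this form. Excluding a label deletes a row. Including a label deletes a row and a column, after column operations have turned that row into a unit vector. If $\Pi$ is the orthogonal projector onto the range of the resulting matrix, the Cauchy--Binet formula shows that the events $a\in Y(X)$ and $b\in Y(X)$ have covariance $-\Pi_{ab}^2$. Hence $a\in X$ and $b\in X$ are nonnegatively correlated whenever one of $a,b$ is a row and the other a column.

The derivative of our conditional probability with respect to $\log z$ is the conditional covariance of $1_{a\in X}$ and $|X|$. It is nonnegative because $|X|=2|X_r|=2|X_c|$.
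\end{proof}

\subsection{Conditional expectations}

A \emph{test} is a function $f\ge0$ on the subsets of $E$, given by a routine that evaluates
\begin{equation}\label{eq:generating}
 \sum_{S\subset E}f(S)\prod_{a\in S}x_a\prod_{a\notin S}y_a
\end{equation}
for nonnegative $x,y$. We write $\|f\|:=\sum_Sf(S)$ and read $f/\|f\|$ as zero if $f=0$. The function $\mu_M$ is a test, because~\eqref{eq:generating} then equals
\[
 \det\Big(\diag(y)+\diag(x)\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}\Big).
\]
If $f$ is a test and the $\kappa_a$ are nonnegative $2\times2$ tables, then
\begin{equation}\label{eq:closure}
 g(Q)=\sum_Sf(S)\prod_{a\in E}\kappa_a(1_{a\in Q},1_{a\in S})
\end{equation}
is a test as well. Indeed, the sum over $Q$ factorizes, so one call of the routine for $g$ needs just \emph{one} call of the routine for $f$. All functions used as tests in Section~\ref{sec:recursion} arise by~\eqref{eq:closure} and nonnegative linear combinations.

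\begin{lemma}\label{lem:derand}
Let $p,f_1,\ldots,f_\ell$ be tests with $\|p\|=1$. With $O(|E|)$ calls of each routine, one finds a set $S$ such that $p(S)>0$ and $f_i(S)\le\ell\,p(S)\|f_i\|$ for $i=1,\ldots,\ell$.
\end{lemma}

\begin{proof}
Let $f=\sum_if_i/\|f_i\|$ and decide the labels one after the other. Consider the ratio between the sums of $f$ and of $p$ over all sets compatible with the decisions made so far. Initially it is at most $\ell$. For each label, one of the two decisions keeps the denominator positive and does not increase the ratio.
\end{proof}

For $p=p_M$, we call $p(S)e^{\pm|S|/100}$ the two \emph{size tests}. If they are among the $f_i$, then~\eqref{eq:size} gives
\begin{equation}\label{eq:sizetest}
 \big||S|-d(M)\big|\le0.02\,d(M)+100\log\ell.
\end{equation}

\section{Recursive elimination}\label{sec:recursion}

In this section, we construct a procedure that removes the singular values of $M$ larger than one, up to a moderate factor, and controls all intermediate Schur complements. We fix a bound $H\ge2$ for the depth of the recursion and set
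\[
 \theta:=\theta_*/H,\qquad t_j:=\theta^{-1}(4/3)^j\ \ (j\ge-1),\qquad r_{-1}:=0,\quad r_j:=\lfloor5t_j\rfloor\ \ (j\ge0).
\]
Here $\theta_*$ is a sufficiently small absolute constant, which is chosen last. Up to and including Theorem~\ref{thm:norms}, the constants hidden in $O(\cdot)$ are absolute and do not depend on $\theta_*$.

\subsection{Planning a block of pivots}

We first choose a block $P$ and reweight the matrix so that volume sampling almost reproduces $P$. The labels of $P$ are weighted by their inverse sampling probabilities, as in leverage score sampling~\cite{DMM}. This is what makes the bounds independent of the matrix size.

\begin{lemma}\label{lem:plan}
Let $t=d(M)$ and let $f$ be a test. In polynomial time, one can compute an admissible set $P$, weights $w\ge\theta$, and a test $\tf$ obtained from $f$ by~\eqref{eq:closure}, such that $\tM:=M_w$ satisfies
\begin{enumerate}
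\item[(a)] $\big||P|-t\big|\le0.02\,t+O(1)$;
\item[(b)] $p_\tM(P)\ge e^{-O(1+\theta t)}$;
\item[(c)] $\tau_{r_j}(\tM)\le\theta^{-2}\tau_{r_j}(M)$ for $j=-1,\ldots,H$;
\item[(d)] $\|\tf\|\le e^{O(1+\theta t)}\|f\|$ and, for all admissible $S$,
\[
 \frac{f(S)}{p_M(S)}\le(1+\theta)^{|S|}\frac{\tf(S)}{p_\tM(S)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the columns $J$ of $P$ first and its rows $I$ afterwards, using the distributions
\[
 p_1(J)=\PP_M(X_c=J),\qquad p_2(I)=p_M(I\cup J)/p_1(J).
\]
Let $\omega_a$ be the probability of selecting $a$, under $p_1$ for a column and under $p_2$ for a row. These numbers sum to $t/2$ over the columns and to $|J|$ over the rows. The weights will be
\[
 w_a=\frac1{\theta\omega_a}\ \ (a\in P),\qquad w_a=\theta\ \ (a\notin P).
\]
With $\kappa(V,S):=\theta^{|S\setminus V|}\prod_{a\in V\setminus S}\theta\omega_a$, we have $w^S/w^P=\kappa(J,S_c)\kappa(I,S_r)$ and
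\begin{equation}\label{eq:kappa}
 \sum_{J\subset E_c}\kappa(J,S_c)\le(1+\theta)^{|S_c|}e^{\theta t/2},\qquad
 \sum_{I\subset E_r}\kappa(I,S_r)\le(1+\theta)^{|S_r|}e^{\theta|J|}.
\end{equation}
Set $f_0(S)=(1+\theta)^{|S|}p_M(S)$ and $f_*=f/\|f\|+f_0/\|f_0\|$. By~\eqref{eq:size}, $\|f_0\|\le e^{2\theta t}$. For $j=-1,\ldots,H$, let $N_j$ be the residual of a best rank-$r_j$ approximation of $M$. Let $c_{ja}$ be the fraction of $\|N_j\|_F^2$ contained in column $a$, with $c_{ja}=0$ if $N_j=0$.

To choose $J$, apply Lemma~\ref{lem:derand} to $p_1$ with the size tests $p_1(J)e^{\pm2|J|/100}$ and with
\[
 g_1(J)=\sum_S\frac{f_*(S)\,\kappa(J,S_c)}{(1+\theta)^{|S_c|}},\qquad
 g_1'(J)=p_1(J)\sum_j\sum_{a\in J}\frac{c_{ja}}{\omega_a}.
\]
Labels with $\omega_a=0$ are never selected and are omitted from the last sum. Since $|P|=2|J|$, the size tests give (a). From $\|g_1'\|\le H+2$ we get, for every $j$,
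\[
 \sum_{a\in E_c}w_ac_{ja}\le\theta+4(H+2)/\theta\le\theta^{-2}.
\]
Hence the column weights increase $\|N_j\|_F$ by a factor of at most $\theta^{-1}$.

To choose $I$, apply Lemma~\ref{lem:derand} to $p_2$ with two tests. The first is
\[
 g_2(I)=\sum_S\frac{f_*(S)\,\kappa(J,S_c)\,\kappa(I,S_r)}{(1+\theta)^{|S|}}.
\]
The second is the analogue of $g_1'$ for the rows of the column-weighted matrices $N_j$. The row weights then cost another factor of at most $\theta^{-1}$. Because $\tM-(N_j)_w$ has rank at most $r_j$, this proves (c).

By~\eqref{eq:kappa}, we have $\|g_1\|\le2e^{\theta t/2}$ and $\|g_2\|\le e^{\theta|J|}g_1(J)$. Therefore
\begin{equation}\label{eq:g2}
 g_2(I)/p_M(P)\le16\,e^{\theta(t/2+|J|)}=e^{O(1+\theta t)}.
\end{equation}
Define
\[
 \tf(S):=\frac{f(S)}{(1+\theta)^{|S|}}\cdot\frac{w^S}{w^P\,p_M(P)},
\]
and define $\tf_0$ from $f_0$ in the same way. The left-hand side of~\eqref{eq:g2} equals $\|\tf\|/\|f\|+\|\tf_0\|/\|f_0\|$. This gives the bound for $\|\tf\|$. It also gives (b), because $\tf_0=\mu_\tM/\mu_\tM(P)$ and thus $\|\tf_0\|=1/p_\tM(P)$. The last inequality in (d) follows from
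\[
 p_\tM(S)\le\frac{\mu_\tM(S)}{\mu_\tM(P)}=\frac{w^Sp_M(S)}{w^Pp_M(P)}.\qedhere
\]
\end{proof}

\subsection{Splitting a block}

Next, we choose a matrix $M_1$ for which volume sampling almost reproduces one half $P'$ of $P$. The decisive point is part (c) of the following lemma. It says that a set $Q$ that is likely under $M_1$ can be completed to a likely set under $\tM$, even if $Q$ differs from $P'$. The bound has product form in $Q$, so that it can be built into a test.

\begin{lemma}\label{lem:split}
In the situation of Lemma~\ref{lem:plan}, suppose that $t>1/\theta$. In polynomial time, one can compute an admissible set $P'\subset P$, a number $0<z\le1$, and weights $\theta^5\le u\le\theta^{-5}$ such that $M_1:=(z\tM)_u$ satisfies
\begin{enumerate}
\item[(a)] $0.48\,t\le|P'|\le0.52\,t$;
\item[(b)] $p_{M_1}(P')\ge e^{-O(\theta t)}$;
\item[(c)] $p_{M_1}(Q)\le e^{O(\theta t)}\,\theta^{|Q\sd P'|}\,\PP_\tM(Q\subset X)$ for all $Q\subset E$;
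\item[(d)] $1/z\le3\,\tau_r(\tM)/\sqrt t$ for all integers $0\le r\le t/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\theta t>1$, terms $O(1)$ can be absorbed into $O(\theta t)$. Let $B=\tM(P)$. We have $p_B(P)\ge p_\tM(P)$, so Lemma~\ref{lem:exchange}(i) yields $d(B)\ge|P|-O(\theta t)\ge0.9\,t$. We can therefore choose $z\le1$ with $t/2\le d(zB)\le t/2+1$. Part (d) follows from
\[
 t/2\le d(zB)\le2r+2z^2\tau_r(B)^2\le t/4+2z^2\tau_r(\tM)^2.
\]

Set $M'=z\tM$. We choose $P'\subset P$ by applying Lemma~\ref{lem:derand} to $p_{zB}$ with the size tests and with
\[
 g(P')=\sum_{S\subset E}\theta^{|S\sd P'|}p_{M'}(S),\qquad\|g\|\le(1+\theta)^{|P|}.
\]
Then~\eqref{eq:sizetest} gives (a). Let $T$ be the principal pivot transform of $M'$ at $P'$ and let $\Delta:=Z(\theta T)$. By Lemma~\ref{lem:exchange}(i), $\Delta=g(P')/p_{M'}(P')$. Since $p_{zB}(P')=p_{M'}(P')/\PP_{M'}(X\subset P)$, Lemma~\ref{lem:monotone} shows that
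\[
 \Delta\le\frac{3(1+\theta)^{|P|}}{\PP_{M'}(X\subset P)}\le\frac{3(1+\theta)^{|P|}}{p_\tM(P)}=e^{O(\theta t)}.
\]
Let $u=\theta^{-5}$ on $P'$ and $u=\theta^5$ elsewhere, so that $u^Q/u^{P'}=\theta^{5|Q\sd P'|}$. Then $1/p_{M_1}(P')=Z(\theta^5T)\le\Delta$, which proves (b).

It remains to prove (c), for which we may assume that $Q$ is admissible. Let $q=|Q\sd P'|$ and $U=Q\cap P'$. Every submatrix $N$ of $T$ satisfies
\begin{equation}\label{eq:topq}
 \prod_{i\le q}\big(1+\sigma_i(N)^2\big)\le\theta^{-2q}\prod_{i\le q}\big(1+\theta^2\sigma_i(T)^2\big)\le\theta^{-2q}\Delta.
\end{equation}
Let $T^U$ be obtained from $T$ by deleting the labels in $U$. As $U\subset X$ means that $X\sd P'$ avoids $U$, we have $\PP_{M'}(U\subset X)=p_{M'}(P')Z(T^U)$. The matrix $T^U$ consists of $M'/P'$ and at most $q$ additional rows and columns, so $\sigma_{i+q}(T^U)\le\sigma_i(M'/P')$. By Lemma~\ref{lem:exchange}(ii), also $\sigma_{i+q}(M'/P')\le\sigma_i(M'/Q)$. Using~\eqref{eq:topq} for $N=T^U$ and for $N=M'/P'$, we obtain
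\[
 Z(T^U)\le\theta^{-2q}\Delta\,Z(M'/P')\le\theta^{-4q}\Delta^2Z(M'/Q).
\]
Together with~\eqref{eq:cond}, this gives
\[
 \PP_{M'}(Q\subset X\mid U\subset X)=\frac{p_{M'}(Q)\,Z(M'/Q)}{p_{M'}(P')\,Z(T^U)}
 \ge\frac{\theta^{4q}}{\Delta^2}\cdot\frac{p_{M'}(Q)}{p_{M'}(P')}.
\]
By Lemma~\ref{lem:monotone}, the left-hand side does not decrease when $M'$ is replaced by $\tM$. Moreover, $U\subset P$ implies $\PP_\tM(U\subset X)\ge p_\tM(P)$. Hence
\[
 p_{M_1}(Q)\le\frac{\mu_{M_1}(Q)}{\mu_{M_1}(P')}=\theta^{5q}\frac{p_{M'}(Q)}{p_{M'}(P')}
 \le\frac{\Delta^2}{p_\tM(P)}\,\theta^q\,\PP_\tM(Q\subset X).\qedhere
\]
\end{proof}

\subsection{Overall algorithm}

Algorithm~\ref{alg:eliminate} combines the two constructions. We identify a pivot sequence with the set of its labels whenever the order is irrelevant. The test $g$ anticipates the effect of the first recursive call on the second one, and $g'$ keeps the first call close to $P'$.

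\begin{algorithm}[ht]\small
\caption{$\textsc{Eliminate}(M,f)$}\label{alg:eliminate}
\begin{algorithmic}[1]
\REQUIRE Matrix $M$, test $f$
\ENSURE Pivot sequence $Q$ for $M$
\STATE Compute $P$, $\tM$, $\tf$ by Lemma~\ref{lem:plan}
\IF{$d(M)\le1/\theta$}
 \RETURN the pivots chosen by complete pivoting on $\tM(P)$
\ENDIF
\STATE Compute $P'$, $M_1$ by Lemma~\ref{lem:split}
\STATE Define $g(Q)=\theta^{|Q\sd P'|}\sum_{S\supset Q}(1+\theta)^{-|S|}\tf(S)$ and $g'(Q)=2^{|Q\sd P'|}p_{M_1}(Q)$
\STATE $Q_1\leftarrow\textsc{Eliminate}\big(M_1,\ g/\|g\|+g'/\|g'\|\big)$
\STATE Define $M_2=\tM/Q_1$ and $f_2(S)=(1+\theta)^{-|Q_1\cup S|}\tf(Q_1\cup S)$
\STATE $Q_2\leftarrow\textsc{Eliminate}(M_2,f_2)$
\RETURN $Q_1$ followed by $Q_2$
\end{algorithmic}
\end{algorithm}

Weights do not affect admissibility, so the output is a pivot sequence for $M$. For a random set $X$ with distribution $p_M$, the expectation of $f(X)/p_M(X)$ is at most $\|f\|$. The next theorem shows that the output imitates this property, and that this forces the recursion to terminate.

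\begin{theorem}\label{thm:sample}
There are absolute constants $c_1\ge1$ and $c_2$ such that the following holds when $\theta_*$ is small enough, and in particular $c_2\theta_*\le10^{-3}$. If $t=d(M)\le t_h$ with $0\le h\le H$, then Algorithm~\ref{alg:eliminate} has recursion depth at most $h$, and its output satisfies
\begin{equation}\label{eq:imitate}
 f(Q)\le c_1\,e^{c_2\theta h|Q|}\,p_M(Q)\,\|f\|,\qquad|Q|\le3t+1/\theta.
\end{equation}
If $t>1/\theta$, then also $|Q|\ge0.47\,t$ and $d(M_1),d(M_2)\le3t/4$.
\end{theorem}

\begin{proof}
We use induction on $h$. For $h=0$ we have $\theta t\le1$ and $Q=P$. Lemma~\ref{lem:plan}(a) gives the bound for $|Q|$. Parts (b) and (d) of that lemma give
\[
 f(P)/p_M(P)\le(1+\theta)^{|P|}\|\tf\|/p_\tM(P)=O(1)\,\|f\|,
\]
which determines $c_1$.

For $h\ge1$ we may assume $t>t_{h-1}\ge1/\theta$. Set $\gamma=c_2\theta(h-1)\le10^{-3}$.

\emph{The first call.} By Lemma~\ref{lem:split}(a),(b) and Lemma~\ref{lem:exchange}(i), we have
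\[
 d(M_1)\le|P'|+O(\theta t)\le3t/4\le t_{h-1},\qquad\|g'\|\le e^{O(\theta t)}.
\]
Moreover, $\|g\|\le\|\tf\|$ because $\sum_{Q\subset S}\theta^{|Q\sd P'|}\le(1+\theta)^{|S|}$. The induction hypothesis yields
\begin{equation}\label{eq:first}
 \frac{g(Q_1)}{\|g\|}+\frac{g'(Q_1)}{\|g'\|}\le2c_1e^{\gamma|Q_1|}p_{M_1}(Q_1).
\end{equation}
Let $q=|Q_1\sd P'|$. The second term in~\eqref{eq:first} shows that
\[
 q\log2\le\gamma(0.52\,t+q)+O(\theta t).
\]
Hence $q\le0.01\,t$ and $0.47\,t\le|Q_1|\le0.53\,t$. The first term in~\eqref{eq:first} and Lemma~\ref{lem:split}(c) show that
\begin{equation}\label{eq:f2}
 \|f_2\|=\theta^{-q}g(Q_1)\le e^{\gamma|Q_1|+O(\theta t)}\,\PP_\tM(Q_1\subset X)\,\|\tf\|.
\end{equation}

\emph{The second call.} By~\eqref{eq:cond}, $p_{\tM/P'}(P\setminus P')\ge p_\tM(P)\ge e^{-O(\theta t)}$. The two parts of Lemma~\ref{lem:exchange} therefore give
\[
 d(M_2)\le d(\tM/P')+2q\le|P\setminus P'|+O(\theta t)+2q\le0.56\,t+O(\theta t)\le3t/4.
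\]
Thus the induction hypothesis applies again. It bounds the depth and gives
\[
 |Q|\le0.53\,t+2.25\,t+1/\theta\le3t+1/\theta.
\]
Combined with~\eqref{eq:f2} and~\eqref{eq:cond}, it also gives
\[
 \frac{\tf(Q)}{(1+\theta)^{|Q|}}=f_2(Q_2)\le c_1e^{\gamma|Q_2|}p_{M_2}(Q_2)\|f_2\|
 \le e^{\gamma|Q|+O(\theta t)}\,p_\tM(Q)\,\|\tf\|.
\]
Finally, Lemma~\ref{lem:plan}(d) and $t\le|Q|/0.47$ lead to
\[
 f(Q)\le e^{(\gamma+O(\theta))|Q|}\,p_M(Q)\,\|f\|.
\]
The constant in this $O(\theta)$ depends on neither $c_2$ nor $\theta_*$, and we take it as $c_2$.
\end{proof}

\subsection{Bounds for the Schur complements}

The weights decrease by a power of $\theta$ on each level, but also by the factor $z$ of Lemma~\ref{lem:split}, which depends on the singular values. To bound its effect, we follow the best approximation errors at all the ranks $r_j$. We set
\[
 \Lambda:=\theta^{-2},\qquad\varphi_j(M):=\frac{\tau_{r_j}(M)}{\sqrt{t_j}},\qquad
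 \rho_h(M):=\max\Big\{\Lambda^h,\ \max_{-1\le j\le h}\Lambda^j\varphi_j(M)\Big\}.
\]

\begin{theorem}\label{thm:norms}
Let $t=d(M)\le t_h$ with $0\le h\le H$, and let $Q$ be the output of Algorithm~\ref{alg:eliminate}. Then
\begin{enumerate}
\item[(i)] $\varphi_j(M/Q)\le\Lambda^{h-j}$ for $j=-1,\ldots,h$;
\item[(ii)] $\|M/Q'\|_F\le\Gamma\,\theta^{-39h}\rho_h(M)$ for every initial segment $Q'$ of $Q$, where $\Gamma=2^{O(1/\theta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:size}, at most $t$ singular values of $M$ are at least one, and the squares of the others sum to at most $t$. Hence $\tau_{\lfloor t\rfloor}(M)^2\le t$. By Theorem~\ref{thm:sample}, $\lfloor t\rfloor+|Q|\le r_h$. Lemma~\ref{lem:exchange}(ii), applied to the sets $\emptyset$ and $Q$, thus gives $\tau_{r_h}(M/Q)^2\le t$. This is the case $j=h$.

For $j<h$ we use induction on $h$. If $h=0$, then $Q=P$ and Lemma~\ref{lem:exchange}(i) gives
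\[
 \|M/Q\|_F\le\theta^{-1}\|\tM/P\|_F=O(\theta^{-1})\le\Lambda\sqrt{t_{-1}}.
\]
If $h\ge1$, we may assume $t>t_{h-1}$. Then $\tM/Q=M_2/Q_2$, and~\eqref{eq:weights} gives
\[
 \varphi_j(M/Q)\le\theta^{-1}\varphi_j(M_2/Q_2)\le\theta^{-1}\Lambda^{h-1-j}\le\Lambda^{h-j}.
\]

(ii) Let $h=0$ and $B=\tM(P)$. With $L=\tM_{21}B^{-1}$ and $R=B^{-1}\tM_{12}$, we have
\[
 \tM=\begin{bmatrix}I\\L\end{bmatrix}B\begin{bmatrix}I&R\end{bmatrix}+\begin{bmatrix}0&0\\0&\tM/P\end{bmatrix}.
\]
By Lemma~\ref{lem:exchange}(i), the Frobenius norms of $L$, $R$, and $\tM/P$ are $O(1)$. Eliminating $Q'\subset P$ replaces $B$ in this formula by $B/Q'$, padded with zeros. The order of $B$ is $O(1/\theta)$, and a step of complete pivoting at most doubles the largest entry. Hence $\|\tM/Q'\|_F\le2^{O(1/\theta)}(1+\|\tM\|_F)$. The claim follows from~\eqref{eq:weights} and
\[
 \|\tM\|_F\le\theta^{-2}\|M\|_F\le\theta^{-2}\sqrt{t_{-1}}\,\Lambda\rho_0(M).
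\]

Now let $h\ge1$. As $\rho_{h-1}\le\rho_h$, we may again assume $t>t_{h-1}$. We abbreviate $\rho=\rho_h(M)$. For $j=\max\{h-15,-1\}$ we have $t_j\le t$ and $r_j\le5(3/4)^{14}t\le t/8$. Lemma~\ref{lem:split}(d) and Lemma~\ref{lem:plan}(c) give
\[
 1/z\le3\varphi_j(\tM)\le3\theta^{-2}\Lambda^{15-h}\rho,
\]
and therefore
\begin{equation}\label{eq:z}
 \Lambda^h\le z\,\theta^{-33}\rho.
\end{equation}
For $i=-1,\ldots,h-1$, we have $\varphi_i(M_1)\le z\theta^{-5}\varphi_i(\tM)\le z\theta^{-7}\varphi_i(M)$. Part (i) for the first recursive call gives
\[
 \varphi_i(M_2)\le z^{-1}\theta^{-5}\varphi_i(M_1/Q_1)\le z^{-1}\theta^{-5}\Lambda^{h-1-i}.
\]
Together with~\eqref{eq:z}, these bounds imply
\[
 \rho_{h-1}(M_1)\le z\,\theta^{-33}\rho,\qquad\rho_{h-1}(M_2)\le\theta^{-38}\rho.
\]
If $Q'$ is an initial segment of $Q_1$, then $\|M/Q'\|_F\le z^{-1}\theta^{-6}\|M_1/Q'\|_F$. Otherwise, $\|M/Q'\|_F\le\theta^{-1}\|M_2/(Q'\setminus Q_1)\|_F$. In both cases, the induction hypothesis completes the proof.
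\end{proof}

From now on $\theta_*$ is fixed. The following corollary contains all that is needed later.

\begin{corollary}\label{cor:call}
There are absolute constants $t_*$ and $c$ such that the following holds with $G$ from~\eqref{eq:main}. Let $t\ge t_*$ and $d(M)\le t$. With $H=\lceil\log_{4/3}t\rceil$, Algorithm~\ref{alg:eliminate} returns a pivot sequence $Q$ such that
\begin{enumerate}
\item[(a)] $f(Q)\le c_1e^{|Q|}p_M(Q)\|f\|$;
\item[(b)] $|Q|\le4t$, and $|Q|\ge0.4\,t$ if $d(M)=t$;
\item[(c)] $\|M/Q\|_F\le G(t)$;
\item[(d)] $\|M/Q'\|_F\le G(t)\max\{1,\|M\|_F\}$ for all initial segments $Q'$ of $Q$.
\end{enumerate}
The number of operations and of calls of the routine for $f$ is polynomial in $t$ and $|E|$.
\end{corollary}

\begin{proof}
For large $t$ we have $1/\theta<t\le t_H$, so (a) and (b) follow from Theorem~\ref{thm:sample}. Parts (c) and (d) follow from Theorem~\ref{thm:norms}, because $\rho_H(M)\le\Lambda^H\max\{1,\|M\|_F\}$ and
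\[
 2^{O(1/\theta)}\theta^{-O(H)}=e^{O(H\log H)}=t^{O(\log\log t)}.
\]
There are at most $2^{H+1}=O(t^3)$ recursive calls. Each level of the recursion transforms the inherited test by~\eqref{eq:closure} and adds at most the one test $g'$. Evaluating the test of any call therefore needs one call of the routine for the original $f$, at most $H$ determinants, and $O(H|E|)$ further operations.
\end{proof}

\section{Matrix factorization and approximation}\label{sec:applications}

\subsection{Gaussian elimination}

A single call of Algorithm~\ref{alg:eliminate} already yields the bound for the growth factor.

\begin{theorem}\label{thm:growth}
There is a deterministic polynomial-time algorithm that, given an invertible matrix $A\in\R^{n\times n}$, computes row and column permutations for which Gaussian elimination has growth factor $n^{O(\log\log n)}$.
\end{theorem}

\begin{proof}
Let $t=\max\{2n,t_*\}$ and $\beta=\sigma_n(A)/(2G(t))$. Apply Corollary~\ref{cor:call} to $M=A/\beta$ and $f=p_M$. By (c), $\|A/Q\|_F<\sigma_n(A)$. No matrix of rank less than $n$ is this close to $A$, so $Q$ contains $n$ pivots. By (d), for all $k$,
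\[
 \|A^{(k)}\|_{\max}\le G(t)\|A\|_F\le nG(t)\|A\|_{\max}.\qedhere
\]
\end{proof}

\begin{remark}
The multipliers of this elimination need not be bounded by one. However, the product of the $k$th column of $L$ and the $k$th row of $U$ equals $A^{(k-1)}-A^{(k)}$, up to the permutations. Hence the exact factors satisfy $\big\||L||U|\big\|_{\max}\le n^{O(\log\log n)}\|A\|_{\max}$. To first order, this is the quantity that enters the backward error analysis~\cite[Chapter 9]{Higham}.
\end{remark}

\subsection{Cross approximation of every rank}

To obtain~\eqref{eq:main}, we call Algorithm~\ref{alg:eliminate} in stages, each of which increases the rank by a factor of at most $1+\varepsilon/2$. The input test is now used to protect the later stages.

Let $s_l(M):=\sum_{|S|=2l}\mu_M(S)$. This is the $l$th elementary symmetric polynomial of the squared singular values, that is, one of the characteristic polynomial coefficients used in~\cite{CK,DR}. For $1\le h\le l\le\rank M$, we define
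\[
 f_{h,l}(Q):=1_{|Q|=2h}\sum_{S\supset Q,\ |S|=2l}\mu_M(S),\qquad
 F_M:=\sum_{h,l}\frac{f_{h,l}}{l^3\,\|f_{h,l}\|}.
\]
The function $f_{h,l}$ is the coefficient of $x^{2h}y^{2l}$ in $x^{|Q|}\sum_{S\supset Q}y^{|S|}\mu_M(S)$, which has the form~\eqref{eq:closure}. Polynomial interpolation thus provides a polynomial-time routine for $F_M$. Note that $\|f_{h,l}\|=\binom{2l}{2h}s_l(M)$ and $\|F_M\|\le2$.

\begin{algorithm}[ht]\small
\caption{Nested cross approximation}\label{alg:nested}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$, parameter $0<\varepsilon<1$
\ENSURE Pivot sequence of length $\rank A$
\STATE Initialize $k\leftarrow0$, $B\leftarrow A$, and $k_0\leftarrow\lceil\max\{10t_*,20\}/\varepsilon\rceil$
\WHILE{$B\ne0$}
 \IF{$k<k_0$}
  \STATE Choose one pivot $Q$ by Lemma~\ref{lem:derand}, with $p(Q)=1_{|Q|=2}\,\mu_B(Q)/s_1(B)$ and the test $F_B$
 \ELSE
  \STATE $j\leftarrow\lceil\varepsilon k/20\rceil$
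  \IF{$\rank B>j$}
   \STATE\label{line:regular} Choose $\beta$ such that $t:=d(B/\beta)\in[2j,2j+1]$
  \ELSE
   \STATE\label{line:last} Set $t=2j$ and $\beta=\sigma_{\rank B}(B)/(2G(t))$
  \ENDIF
  \STATE $Q\leftarrow\textsc{Eliminate}(B/\beta,F_{B/\beta})$, with $H=\lceil\log_{4/3}t\rceil$
 \ENDIF
 \STATE Append $Q$ to the output and set $B\leftarrow B/Q$, $k\leftarrow k+|Q|/2$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:nested} runs in polynomial time. For every $k=1,\ldots,\rank A$, its first $k$ pivots satisfy
\[
 \|A-A(:,J_k)A(I_k,J_k)^{-1}A(I_k,:)\|_F\le C_\varepsilon\,G(k)\,\tau_{\lfloor(1-\varepsilon)k\rfloor}(A),
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

\begin{proof}
We call one pass through the loop a \emph{stage}. The value of $C_\varepsilon$ may change from line to line.

\emph{Lengths of the stages.} Consider a stage that starts with $k$ pivots and adds $h$ of them. If it uses line~\ref{line:last}, then it is the last stage, by the argument for Theorem~\ref{thm:growth}, and $h\le j\le\varepsilon k/2$. If it uses line~\ref{line:regular}, then Corollary~\ref{cor:call}(b) gives
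\[
 \varepsilon k/50\le h\le4j+2\le\varepsilon k/2.
\]
With $\delta:=\min\{1/k_0,\varepsilon/100\}$, every stage that does not use line~\ref{line:last} therefore satisfies
\begin{equation}\label{eq:delta}
 h\ge\delta(k+h).
\end{equation}
Every stage adds at least one pivot, so the running time is polynomial.

\emph{Effect of one stage.} Consider a stage as in~\eqref{eq:delta}, and let $M$ be the multiple of $B$ on which it works. Since $Z(M)\ge s_h(M)$, Lemma~\ref{lem:derand} or Corollary~\ref{cor:call}(a) gives
\[
 F_M(Q)\le2c_1e^{2h}\mu_M(Q)/s_h(M).
\]
On the other hand, $f_{h,l}(Q)=\mu_M(Q)s_{l-h}(M/Q)$. For $K\ge k+h$ and $l=K-k$, it follows that
\begin{equation}\label{eq:stage}
 s_{l-h}(B/Q)\le2c_1e^{2h}l^3\binom{2l}{2h}\frac{s_l(B)}{s_h(B)}\le\Big(\frac{eK}{h}\Big)^{c_3h}\frac{s_l(B)}{s_h(B)}
\end{equation}
with an absolute constant $c_3$. Here we have replaced $M$ by $B$ by homogeneity and used $(eK/h)^h\ge\max\{e^h,eK\}$. If $l>\rank B$, both sides vanish.

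The $h$ largest elements of a set of $k+h$ positive integers exceed $k$. Hence, for all $k$ and $h$,
\begin{equation}\label{eq:elementary}
 s_{k+h}(A)\le s_k(A)\sum_{k<i_1<\cdots<i_h}\sigma_{i_1}(A)^2\cdots\sigma_{i_h}(A)^2.
\end{equation}
Because $A-A^{(k)}$ has rank $k$, we have $\sigma_i(B)\ge\sigma_{k+i}(A)$. Thus~\eqref{eq:elementary} implies $s_h(B)\ge s_{k+h}(A)/s_k(A)$.

\emph{Effect of all earlier stages.} We insert this lower bound into~\eqref{eq:stage} and multiply over consecutive stages. The ratios $s_k(A)/s_{k+h}(A)$ telescope. By~\eqref{eq:delta}, we have
\[
 \Big(\frac{eK}{h}\Big)^h\le\prod_{i=k+1}^{k+h}\frac{eK}{\delta i},\qquad\text{and}\qquad
 \prod_{i=1}^K\frac{eK}{\delta i}\le\Big(\frac{e^2}{\delta}\Big)^K.
\]
Suppose that a stage starts with $k$ pivots and Schur complement $B$. For every $j\ge1$, the choice $K=k+j$ and another use of~\eqref{eq:elementary} now give
\begin{equation}\label{eq:invariant}
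 s_j(B)\le\Big(\frac{e^2}{\delta}\Big)^{c_3(k+j)}\frac{s_{k+j}(A)}{s_k(A)}
 \le\Big(\frac{e^2}{\delta}\Big)^{c_3(k+j)}\tau_k(A)^{2j}.
\end{equation}

\emph{The error bound.} If $k\le k_0$ and $A^{(k)}\ne0$, then a stage starts at $k$. Inequality~\eqref{eq:invariant} with $j=1$ gives $\|A^{(k)}\|_F\le C_\varepsilon\tau_k(A)$, which proves the theorem for these $k$.

Next, consider a stage that starts at $k\ge k_0$ and uses line~\ref{line:regular}. The numbers $\pi_i=\sigma_i(B)^2/(\beta^2+\sigma_i(B)^2)$ lie in $[0,1]$ and sum to at least $j$. Their elementary symmetric polynomials $e_i(\pi)$ therefore satisfy $i\,e_i(\pi)\ge(j-i+1)e_{i-1}(\pi)$, so that
\[
 \beta^{-2j}s_j(B)\ge e_j(\pi)\ge1.
\]
As $k/j\le20/\varepsilon$, inequality~\eqref{eq:invariant} yields $\beta\le C_\varepsilon\tau_k(A)$. Since $t\le k$, Corollary~\ref{cor:call}(c) shows that the stage ends with a remainder of Frobenius norm at most $C_\varepsilon G(k)\tau_k(A)$.

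Finally, let $k>k_0$ be arbitrary. Suppose that the $k$th pivot is chosen in the stage starting at $k'$, and that the preceding stage starts at $k''$. We have just shown that $\|A^{(k')}\|_F\le C_\varepsilon G(k)\tau_{k''}(A)$. The current $\beta$ is at most $C_\varepsilon\tau_{k'}(A)$ in the case of line~\ref{line:regular}, and at most $\|A^{(k')}\|_F$ in the case of line~\ref{line:last}. By Corollary~\ref{cor:call}(d),
\[
 \|A^{(k)}\|_F\le G(k)\max\{\beta,\|A^{(k')}\|_F\}\le C_\varepsilon G(k)^2\tau_{k''}(A).
\]
Each of the two stages increases the rank by a factor of at most $1+\varepsilon/2$; by the choice of $k_0$, this is also true if $k''=k_0-1$. Hence $k''\ge(1+\varepsilon/2)^{-2}k\ge(1-\varepsilon)k$. Doubling the constant $c$ in $G$ completes the proof.
\end{proof}

\section{Conclusions}

We have shown that derandomized volume sampling can control an entire Gaussian elimination. One deterministic pivot sequence, computable in polynomial time, gives cross approximations of all ranks $k$ within a factor $k^{O(\log\log k)}$ of the best approximation of rank $\lfloor(1-\varepsilon)k\rfloor$. For the growth factor, this replaces the exponent $\log n$ in Wilkinson's bound by $\log\log n$.

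We have not obtained a polynomial bound. The obstacle is visible in~\eqref{eq:imitate}: every level of the recursion adds $O(\theta)$ to the exponent, which forces $\theta$ to be of order $1/\log n$. An analysis that tolerates a constant $\theta$ would give polynomial growth. We also do not know whether a deterministic polynomial-time algorithm can achieve~\eqref{eq:main} with $\varepsilon=0$, or Theorem~\ref{thm:growth} with row exchanges only. Finally, the algorithms are not meant for practical use in their present form. The constants are large, the pivot search costs much more than the elimination itself, and we have analyzed it only in exact arithmetic.

\begin{thebibliography}{99}

\bibitem{BEU}
A.~Bisain, A.~Edelman, and J.~Urschel.
\newblock A new upper bound for the growth factor in Gaussian elimination with complete pivoting.
\newblock {\em Bull. Lond. Math. Soc.}, 57, 2025.

\bibitem{CK}
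A.~Cortinovis and D.~Kressner.
\newblock Low-rank approximation in the Frobenius norm by column and row subset selection.
\newblock arXiv:1908.06059, 2019.

\bibitem{ARP}
A.~Cortinovis and D.~Kressner.
\newblock Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation.
\newblock arXiv:2412.13992, 2024.

\bibitem{CKM}
A.~Cortinovis, D.~Kressner, and S.~Massei.
\newblock On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices.
\newblock arXiv:1902.02283, 2019.

\bibitem{DR}
A.~Deshpande and L.~Rademacher.
\newblock Efficient volume sampling for row/column subset selection.
\newblock In {\em FOCS 2010}, pages 329--338, 2010.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
\newblock Matrix approximation and projective clustering via volume sampling.
\newblock {\em Theory Comput.}, 2:225--247, 2006.

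\bibitem{DMM}
P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan.
\newblock Relative-error CUR matrix decompositions.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(2):844--881, 2008.

\bibitem{Foster}
L.~V. Foster.
\newblock The growth factor and efficiency of Gaussian elimination with rook pivoting.
\newblock {\em J. Comput. Appl. Math.}, 86:177--194, 1997.

\bibitem{GX}
L.~Grigori and Z.~Xue.
\newblock Incremental column subset selection via conditional determinantal point processes.
\newblock arXiv:2609.20556, 2026.

\bibitem{HPS}
H.~Harbrecht, M.~Peters, and R.~Schneider.
\newblock On the low-rank approximation by the pivoted Cholesky decomposition.
\newblock {\em Appl. Numer. Math.}, 62(4):428--440, 2012.

\bibitem{Higham}
N.~J. Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
\newblock SIAM, Philadelphia, second edition, 2002.

\bibitem{Lyons}
R.~Lyons.
\newblock Determinantal probability measures.
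\newblock {\em Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212, 2003.

\bibitem{Osinsky}
A.~I. Osinsky.
\newblock Close to optimal column approximations with a single SVD.
\newblock arXiv:2308.09068, 2023.

\bibitem{Pan}
C.-T. Pan.
\newblock On the existence and computation of rank-revealing LU factorizations.
\newblock {\em Linear Algebra Appl.}, 316:199--222, 2000.

\bibitem{Raghavan}
P.~Raghavan.
\newblock Probabilistic construction of deterministic algorithms: approximating packing integer programs.
\newblock {\em J. Comput. System Sci.}, 37(2):130--143, 1988.

\bibitem{SU}
R.~Shah and J.~Urschel.
\newblock Entry growth in Gaussian elimination.
\newblock arXiv:2608.19189, 2026.

\bibitem{Tsatsomeros}
M.~J. Tsatsomeros.
\newblock Principal pivot transforms: properties and applications.
\newblock {\em Linear Algebra Appl.}, 307:151--165, 2000.

\bibitem{Wilkinson}
J.~H. Wilkinson.
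\newblock Error analysis of direct methods of matrix inversion.
\newblock {\em J. ACM}, 8(3):281--330, 1961.

\bibitem{ZO}
N.~L. Zamarashkin and A.~I. Osinsky.
\newblock On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm.
\newblock {\em Doklady Mathematics}, 97:164--166, 2018.

\end{thebibliography}
\end{document}
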